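\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title[Sharp regional controllability: Kawahara and KdV]{Sharp regional controllability of Kawahara and KdV equations up to the edge of the control region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara equation ($m=2$) and the Korteweg--de Vries equation ($m=1$) on $(0,L)$, driven by a force in $L^2(0,T;H^{-m})$ supported in $[l_1,l_2]\subset(0,L)$. Let $l_1<l_1'<l_2$. For small data the final state can be prescribed on $(0,l_1')$, and it was left open whether it can also be prescribed on $(l_1',l_2)$. We show that in general it cannot, and we determine exactly when it can. For $L^2$ data of any size, a target $u_1$ is attained on $(l_1',l_2)$ if and only if the difference between $u_1(x)$ and the mean of $u_1$ over $(x,l_2)$ is square integrable against $dx/(l_2-x)$. Suppose that the initial state is small and that the target is small on $(0,l_1')$. Then the same condition governs the whole of $(0,l_2)$, and the final state can in addition be made zero on $(l_2,L)$ if and only if $u_1$ itself is square integrable against $dx/(l_2-x)$. Under the same smallness assumptions we find the optimal power weight for forces in $L^2(0,T;H^{-s})$, $m\le s\le m+\frac12$. The weight disappears exactly at $s=m+\frac12$.
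\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
The Korteweg--de Vries (KdV) equation and its fifth order counterpart, due to Kawahara \cite{Kaw}, are models for long waves of small amplitude. Both have the form $u_t+Au+uu_x=0$, where $A$ has order $n=2m+1$:
\[
A=\partial_x+\partial_x^3\quad(m=1,\ \text{KdV}),\qquad
A=\partial_x+\partial_x^3-\partial_x^5\quad(m=2,\ \text{Kawahara}).
\]
Throughout the article we fix $m\in\{1,2\}$, a time $T>0$ and numbers $0<l_1<l_1'<l_2<L$. We study the real-valued solutions of
\begin{equation}\label{sys}
\begin{cases}
u_t+Au+uu_x=f&\text{in }(0,T)\times(0,L),\\
\partial_x^ju(t,0)=0\ \ (0\le j<m),\qquad \partial_x^ju(t,L)=0\ \ (0\le j\le m)&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L),
\end{cases}
\end{equation}
where the control $f$ acts in $\omega=(l_1,l_2)$.

Short waves travel to the left in these models. Rough final states can therefore be produced to the left of $\omega$, while the solution is smoothed to the right of $\omega$. The transition occurs at the edge $x=l_2$, and it raises the following question.

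\vspace{0.2cm}
\noindent\textit{For which targets $u_1$ is there a control $f$, acting in $\omega$, such that the solution of \eqref{sys} satisfies $u(T,x)=u_1(x)$ all the way up to $x=l_2$?}

\subsection{Previous results}
For KdV, the difference between the two directions is well known from boundary control. Rosier \cite{R97} proved local exact controllability from the right endpoint for noncritical lengths. A control at the left endpoint gives null controllability but not exact controllability \cite{R04,GG08}. Glass and Guerrero \cite{GG09} obtained local controllability to trajectories for fifth order equations.

Internal controls for \eqref{sys} were studied by Capistrano-Filho, Pazoto and Rosier \cite{CPR} when $m=1$, and by Chen \cite{Chen} and Capistrano-Filho and Gomes \cite{CG} when $m=2$. These works contain three kinds of results.
\begin{itemize}
\item[(a)] \emph{Null controllability} (\cite[Theorem 1.1]{CPR}, \cite[Theorem 1.1]{Chen}). There is $\delta>0$ such that every $u_0$ with $\|u_0\|_{L^2(0,L)}\le\delta$ is driven to $u(T)=0$ by a control in $L^2((0,T)\times\omega)$.
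\item[(b)] \emph{Exact controllability when $\omega$ touches $L$} (\cite[Theorem 1.2]{CPR}, \cite[Theorem 1.1]{CG}). Small states in $L^2_{(L-x)^{-1}dx}$ can be joined by controls in $L^2(0,T;H^{-m})$.
\item[(c)] \emph{Regional controllability} (\cite[Theorem 1.3]{CPR}, \cite[Theorem 1.2]{CG}). For $u_0,u_1$ small in $L^2(0,L)$, a control in $L^2(0,T;H^{-m})$ achieves $u(T)=u_1$ on $(0,l_1')$ and $u(T)=0$ on $(l_2,L)$.
\end{itemize}
Statement (c) says nothing about the interval $(l_1',l_2)$. Whether the state can be controlled there is left open for KdV after Theorem 1.3 of \cite{CPR}. For the Kawahara equation it is Problem $\mathcal A$ of \cite{CG}, where it is singled out as the missing step in the internal control theory of \eqref{sys}. To our knowledge it has remained open in both cases.

Related works address other questions. Result (a) for KdV was extended to moving domains in \cite{CGa}. Classes of analytic states that are reachable from the left endpoint were found for the linear KdV and Kawahara equations in \cite{MRRR,CS}. For the heat equation, the states reachable by boundary controls are characterized in \cite{HO}, and distributed controls are considered in \cite{CR}.

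\subsection{Main results}
Solutions are taken in the energy space
\[
X=C([0,T];L^2(0,L))\cap L^2(0,T;H^m_0(0,L)).
\]
For $m\le s\le m+\frac12$, controls are taken in
\[
\cU_s=\{f\in L^2(0,T;H^{-s}(\R));\ \operatorname{supp}f\subset[0,T]\times[l_1,l_2]\},
\]
which is the closure of $C_c^\infty((0,T)\times\omega)$ in $L^2(0,T;H^{-s}(\R))$. An \emph{$s$-trajectory} is a function $u\in X$ that solves \eqref{sys} for some $u_0\in L^2(0,L)$ and some $f\in\cU_s$. The regularity used in \cite{CPR,CG} is $s=m$, and in that case we simply say \emph{trajectory}.

For $g\in L^2(0,L)$ we write $g\in L^2_\beta$ if $\int_0^{l_2}g^2(l_2-x)^{-\beta}dx<\infty$, and we set
\begin{equation}\label{defN}
N(g)^2=\int_{l_1}^{l_2}\Big|g(x)-\frac1{l_2-x}\int_x^{l_2}g(x')\,dx'\Big|^2\frac{dx}{l_2-x}.
\end{equation}
Whether $N(g)$ is finite depends only on the values of $g$ in a left neighborhood of $l_2$.

Our first result is an obstruction. It holds for initial states and controls of any size.

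\begin{theorem}\label{thmA}
Let $u$ be a trajectory and let $0<r<\min\{l_2-l_1,L-l_2\}$. Then $u(T)\in H^{1/2}(l_2,l_2+r)$, $N(u(T))<\infty$, and
\begin{equation}\label{match}
\int_0^r\frac{|u(T,l_2-y)-u(T,l_2+y)|^2}{y}\,dy<\infty .
\end{equation}
\end{theorem}

There is no other obstruction on $(l_1',l_2)$. This answers the question of \cite{CPR,CG}, with no smallness assumption.

\begin{theorem}\label{thmB}
Let $u_0,u_1\in L^2(0,L)$. There is a trajectory with $u(0)=u_0$ and $u(T)=u_1$ on $(l_1',l_2)$ if and only if $N(u_1)<\infty$.
\end{theorem}

Some unbounded targets satisfy this condition, while some continuous targets vanishing at $l_2$ do not (see Section \ref{sec6}). The next theorem is the optimal form of (c).

\begin{theorem}\label{thmC}
There is $\delta>0$ such that the following holds for all $u_0,u_1\in L^2(0,L)$ with
\begin{equation}\label{small}
\|u_0\|_{L^2(0,L)}\le\delta,\qquad\|u_1\|_{L^2(0,l_1')}\le\delta .
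\end{equation}
\begin{itemize}
\item[(i)] There is a trajectory with $u(0)=u_0$ and $u(T)=u_1$ on $(0,l_2)$ if and only if $N(u_1)<\infty$.
\item[(ii)] There is a trajectory with $u(0)=u_0$ and
\begin{equation}\label{goal}
u(T,x)=\begin{cases}u_1(x)&\text{if }x\in(0,l_2),\\ 0&\text{if }x\in(l_2,L)\end{cases}
\end{equation}
if and only if $u_1\in L^2_1$.
\end{itemize}
\end{theorem}

Lastly, we measure how much roughness of the control is needed to weaken the weight.

\begin{theorem}\label{thmD}
Let $m\le s\le m+\frac12$ and $\beta\ge0$, and let $\delta$ be as in Theorem \ref{thmC}.
\begin{itemize}
\item[(i)] Assume $\beta\ge2m+1-2s$. If \eqref{small} holds and $u_1\in L^2_\beta$, then some $s$-trajectory with $u(0)=u_0$ satisfies \eqref{goal}.
\item[(ii)] Assume $\beta<2m+1-2s$. Then there is $u_1\in L^2_\beta$ such that no $s$-trajectory satisfies $u(T)=cu_1$, with $c\ne0$, on a left neighborhood of $l_2$.
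\item[(iii)] Assume $s=m+\frac12$. For all $u_0,u_1\in L^2(0,L)$, some $s$-trajectory with $u(0)=u_0$ satisfies $u(T)=u_1$ on $(l_1',l_2)$.
\end{itemize}
\end{theorem}

Thus, for the Kawahara equation, every $L^2$ target can be attained on $(l_1',l_2)$ with controls in $L^2(0,T;H^{-5/2})$, and the exponent $5/2$ cannot be lowered. For KdV the threshold is $3/2$.

The obstruction comes from the Kato multiplier \cite{Kato}, truncated at the edge. The truncation creates boundary terms that the energy does not control. However, their symbol vanishes on the resonant set, and after integration in time they are bounded by an $H^{-1/2}$ norm. The controls near the edge are built explicitly, one dyadic scale at a time. A first construction produces the weighted targets without disturbing the state outside $\omega$. A second one sends decaying exponential solutions into $(l_2,L)$ and adjusts the means that appear in \eqref{defN}. Among (a)--(c) we use only (a), and only in Theorems \ref{thmC}(ii) and \ref{thmD}(i).

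Section \ref{sec2} collects estimates in the energy space. Section \ref{sec3} contains the negative results, and Section \ref{sec4} the two constructions. Regional controllability is proved in Section \ref{sec5}. Examples and open questions are given in Section \ref{sec6}.

\section{Kawahara and KdV equations in the energy space}\label{sec2}

\subsection{The linear system}
Write $A=A_0+A_1$ with $A_0=(-1)^{m+1}\partial_x^n$. We abbreviate $L^p(0,T;E)$ to $L^pE$. Let
\[
D=\{\phi\in H^n\cap H_0^m(0,L);\ \phi^{(m)}(L)=0\},\qquad
D^*=\{\phi\in H^n\cap H_0^m(0,L);\ \phi^{(m)}(0)=0\}.
\]
Let $B\in\{A_0,A\}$. The operator $-B$ with domain $D$ has as adjoint the operator $B$ with domain $D^*$. Both are dissipative, so they generate contraction semigroups in $L^2(0,L)$ (cf.\ \cite{R97}). The reflection $x\mapsto L-x$ exchanges them.

We say that $u\in C([0,T];L^2(0,L))$ solves $u_t+Bu=g$, with the boundary conditions of \eqref{sys}, if
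\begin{equation}\label{weak}
\frac{d}{dt}(u,\phi)=(u,B\phi)+\langle g,\phi\rangle\quad\text{in }\mathcal D'(0,T),\qquad\forall\phi\in D^*.
\end{equation}
This makes sense for $g\in L^2H^{-m}(0,L)+\cU_s$, and such a solution is determined by $u(0)$ and $g$ \cite{Ball}. When $u$ and $g$ vanish near both endpoints, \eqref{weak} is the equation in the sense of distributions. System \eqref{sys} is understood as \eqref{weak} with $B=A$ and $g=f-uu_x$.

Let $\widetilde H^\theta$ be the space of elements of $H^\theta(\R)$ supported in $[0,L]$. The functions in $C_c^\infty(0,L)$ are dense in it \cite{McL}, and $(\widetilde H^\theta)_{\theta\in\R}$ is an interpolation scale \cite{CHM}. Its elements act as sources by restriction to $(0,L)$. We put
\[
\cG=L^2(0,T;\widetilde H^{\frac12-m}).
\]
Estimates of the following type are standard (cf.\ \cite{BSZ,GG08,GG09}).

\begin{proposition}\label{lin}
For $u_0\in L^2(0,L)$ and $g\in L^2H^{-m}(0,L)$, the problem $u_t+Bu=g$, $u(0)=u_0$ has a solution $u\in X$, and
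\begin{equation}\label{lin1}
\|u\|_X\le C\big(\|u_0\|_{L^2}+\|g\|_{L^2H^{-m}}\big).
\end{equation}
If $u_0=0$ and $g\in\cG$, then
\begin{equation}\label{lin2}
\|u(T)\|_{H^{1/2}(0,L)}\le C\|g\|_{\cG}.
\end{equation}
The same constants work on every subinterval of $[0,T]$.
\end{proposition}

\begin{proof}
For smooth compactly supported data and $B=A_0$, multiplication by $2(1+x)u$ gives
\begin{equation}\label{energy}
\frac d{dt}\int_0^L(1+x)u^2dx+n\int_0^L|\partial_x^mu|^2dx+|\partial_x^mu(t,0)|^2=2\langle g,(1+x)u\rangle .
\end{equation}
For $B=A$ the left side contains the extra term $2(A_1u,(1+x)u)\ge-\|u\|_{L^2}^2$. Young's inequality, Gronwall's lemma and density give existence and \eqref{lin1}.

Let $u_0=0$ and $g\in C_c^\infty((0,T)\times(0,L))$. Then $Bu$ is the solution with source $Bg$, so \eqref{lin1} yields $\|u(T)\|_{H^n}\le C\|g\|_{L^2H^{m+1}}$. Hence $g\mapsto u(T)$ is bounded from $L^2\widetilde H^{-m}$ to $L^2(0,L)$ and from $L^2\widetilde H^{m+1}$ to $H^n(0,L)$. Interpolation with parameter $1/(2n)$ gives \eqref{lin2}. For a subinterval, translate in time and extend $g$ by zero.
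\end{proof}

\subsection{The nonlinear system}
For $u,v\in X$, extended by zero outside $(0,L)$, we have
\begin{gather}
\|(uv)_x\|_{L^2H^{-m}}\le C\|u\|_{L^2L^\infty}\|v\|_{L^\infty L^2},\label{bil1}\\
\|(uv)_x\|_{\cG}\le C\|u\|_X\|v\|_X,\qquad\|A_1u\|_{\cG}\le C\|u\|_X.\label{bil2}
\end{gather}
Estimate \eqref{bil1} is immediate, and so is the bound for $A_1$, which has order $2m-1$. For the remaining one, note that $\|u\|_{L^\infty}^2+\|u\|^2_{H^{1/2}}\le C\|u\|_{L^2}\|u\|_{H^1}$. Thus
\[
\|uv\|_{H^{1/2}(\R)}^2\le C\big(\|u\|_{L^\infty}\|v\|_{H^{1/2}}+\|v\|_{L^\infty}\|u\|_{H^{1/2}}\big)^2
\le C\|u\|_{L^2}\|v\|_{L^2}\|u\|_{H^1}\|v\|_{H^1},
\]
and we integrate in time.

On a time interval $I$ we have $\|u\|_{L^2(I;L^\infty)}\le C|I|^{1/4}\|u\|_X$. So \eqref{lin1} and \eqref{bil1} give uniqueness in $X$ for \eqref{sys}, and local existence when $f=0$, on a time interval whose length depends only on $\|u_0\|_{L^2}$. Since $uu_x\in L^1L^2$ and $(uu_x,u)=0$, the $L^2$ norm does not increase when $f=0$. Hence every $u_0\in L^2(0,L)$ has a \emph{free trajectory} $\bar u\in X$, with $f=0$ and $\bar u(0)=u_0$.

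Inside $\omega$ any error of the right regularity can be absorbed in the control. This is the cut-off idea of \cite{CPR,CG}, and we use it in the following form. Let
\[
P=\partial_t+A_0 .
\]

\begin{lemma}\label{glue}
\begin{itemize}
\item[(i)] Let $u,v$ be trajectories. Let $\mu\in C^\infty([0,L])$ equal $1$ on $[0,l_1]$ and $0$ on $[l_2,L]$. Then $w=\mu u+(1-\mu)v$ is a trajectory.
\item[(ii)] Let $u$ be a trajectory. Let $z\in X$ be supported in $[0,T]\times[l_1,l_2]$, with $Pz\in\cU_s$. Then $u+z$ is an $s$-trajectory.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_u,f_v$ be the controls of $u,v$. If $\phi\in D^*$, then $\mu\phi$ and $(1-\mu)\phi$ belong to $D^*$. Using them in \eqref{weak}, we find that $w$ solves \eqref{sys} with the force
\[
\mu f_u+(1-\mu)f_v+[A,\mu](u-v)+\big(ww_x-\mu uu_x-(1-\mu)vv_x\big).
\]
The commutator has order $2m$, so it maps $L^2H^m$ into $L^2H^{-m}$. The last term lies in $L^2H^{-m}$ by \eqref{bil1}. All four terms vanish outside $[l_1,l_2]$, which proves (i). In (ii) the force is $f_u+Pz+A_1z+(uz)_x+zz_x\in\cU_s$.
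\end{proof}

\section{Obstruction to controllability at the edge}\label{sec3}

\subsection{Obstruction: Linear equation on the line}
Let $S(t)=e^{-tA_0}$ be the unitary group on $\R$, whose symbol is $e^{it\xi^n}$. In this subsection the edge is placed at $x=0$.

\begin{lemma}\label{key}
Let $\varphi\in\mathcal S(\R)$ be real and let $v(t)=S(-t)\varphi$. Then
\[
n\int_0^T\!\!\int_{-\infty}^0|\partial_x^mv|^2dxdt\le\int_{-\infty}^0|x|\varphi^2dx+C\|\varphi\|^2_{H^{-1/2}(\R)} .
\]
\end{lemma}

\begin{proof}
Multiply $v_t=A_0v$ by $2|x|v$ and integrate over $(-\infty,0)$. This gives
\begin{equation}\label{trunc}
\frac d{dt}\int_{-\infty}^0|x|v^2dx+n\int_{-\infty}^0|\partial_x^mv|^2dx=\mathcal B(t),
\end{equation}
where $\mathcal B=2vv_x|_{x=0}$ if $m=1$, and $\mathcal B=(4v_xv_{xx}-2vv_{xxx})|_{x=0}$ if $m=2$. By Fourier inversion and symmetrization,
\[
\mathcal B(t)=\frac1{4\pi^2}\iint b(\xi,\eta)\,e^{-it(\xi^n+\eta^n)}\hat\varphi(\xi)\hat\varphi(\eta)\,d\xi d\eta ,
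\]
with $b=i(\xi+\eta)$ if $m=1$, and $b=i(\xi+\eta)(\xi^2-3\xi\eta+\eta^2)$ if $m=2$.

The homogeneous polynomial $(\xi^n+\eta^n)/(\xi+\eta)$ is positive away from the origin. Therefore
\[
|b|\le C|\xi+\eta|(\xi^2+\eta^2)^{m-1},\qquad|\xi^n+\eta^n|\ge c|\xi+\eta|(\xi^2+\eta^2)^m,
\]
and for $\xi+\eta\neq0$
\[
\Big|\int_0^Tb\,e^{-it(\xi^n+\eta^n)}dt\Big|\le\min\Big\{T|b|,\frac{2|b|}{|\xi^n+\eta^n|}\Big\}\le\frac C{1+\xi^2+\eta^2}.
\]
Since $2|\hat\varphi(\xi)\hat\varphi(\eta)|\le|\hat\varphi(\xi)|^2+|\hat\varphi(\eta)|^2$, we obtain
\[
\Big|\int_0^T\mathcal B\,dt\Big|\le C\iint\frac{|\hat\varphi(\xi)|^2}{1+\xi^2+\eta^2}\,d\eta d\xi
=C\pi\int\frac{|\hat\varphi(\xi)|^2}{(1+\xi^2)^{1/2}}\,d\xi .
\]
It remains to integrate \eqref{trunc} over $(0,T)$.
\end{proof}

For $\theta>0$, the operator $(1-\partial_x)^{-\theta}$ is the convolution with $\Gamma(\theta)^{-1}|x|^{\theta-1}e^x1_{x<0}$. So it preserves the property of vanishing on a right half-line. In the same way, $(1+\partial_x)^{-\theta}$ preserves vanishing on a left half-line.

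\begin{proposition}\label{line}
Let $g\in L^2(0,T;H^{-m}(\R))$ vanish for $x>0$. Then
\[
\int_0^TS(T-t)g(t)\,dt=p+q\quad\text{in }\mathcal S'(\R),
\]
where $p\in H^{1/2}(\R)$, $q=0$ on $(0,\infty)$ and $\int_{-\infty}^0q^2|x|^{-1}dx<\infty$.
\end{proposition}

\begin{proof}
The function $h=(1-\partial_x)^{-2m}g\in L^2H^m(\R)$ vanishes for $x>0$. Expand $g=(1-\partial_x)^{2m}h$ and collect the terms with at least $m$ derivatives. We get $g=\partial_x^mF+g_1$, where $F\in L^2L^2$ vanishes for $x>0$ and $g_1\in L^2H^1(\R)$.

The contribution of $g_1$ belongs to $H^1(\R)$. Call $W$ the contribution of $\partial_x^mF$. With the notation of Lemma \ref{key},
\[
|\langle W,\varphi\rangle|=\Big|\int_0^T\!\!\int_{-\infty}^0F(t,x)\,\partial_x^mv(T-t,x)\,dxdt\Big|
\le C\Big(\|\varphi\|_{H^{-1/2}}^2+\int_{-\infty}^0|x|\varphi^2dx\Big)^{1/2}.
\]
Thus $W$ is a bounded functional of the pair $(\varphi,\varphi|_{x<0})\in H^{-1/2}(\R)\times L^2((-\infty,0),|x|dx)$. The Hahn--Banach and Riesz theorems give $W=p+q$ with $p,q$ as stated.
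\end{proof}

\subsection{Obstruction: Nonlinear system}
We now show that the boundary conditions, the lower order terms and the nonlinearity change the picture near $l_2$ only by a function in $H^{1/2}$.

\begin{proposition}\label{reduce}
Let $u$ be an $s$-trajectory and let $l_3\in(l_2,L)$. There is $g\in L^2(0,T;H^{-s}(\R))$, vanishing for $x>l_2$, such that
\[
u(T)-\int_0^TS(T-t)g(t)\,dt\in H^{1/2}(l_1,l_3).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Removing the lower order terms.} The function $tu/T$ vanishes at $t=0$ and solves
\[
P\Big(\frac tTu\Big)=\frac tTf+G,\qquad G=\frac1Tu-\frac tT(A_1u+uu_x).
\]
By \eqref{bil2}, $G\in\cG$. Let $u^\flat\in X$ solve $Pu^\flat=G$, $u^\flat(0)=0$. Then $u^\flat(T)\in H^{1/2}(0,L)$ by \eqref{lin2}. So it suffices to treat $w=tu/T-u^\flat\in X$, which solves $Pw=tf/T$, $w(0)=0$.

\textbf{Step 2: Smoothing on the right.} We claim that $w\in L^2(0,T;H^n(l_3,L))$. We argue with characteristic roots, in the spirit of \cite{BSZ}. Extend $w$ by zero for $t<0$ and by the solution of $Pw=0$ for $t>T$. By \eqref{energy}, $w\in L^2(\R;H_0^m(0,L))$. Let $Y=\hat w(\tau,\cdot)$ be its Fourier transform in time.

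Use \eqref{weak} with test functions that vanish near $[0,l_2]$. Their $m$-th derivative at $L$ is arbitrary. We find, for almost every $\tau$,
\[
i\tau Y+A_0Y=0\ \text{ in }(l_2,L),\qquad Y(L)=\dots=Y^{(m)}(L)=0 .
\]
Put $\kappa=|\tau|^{1/n}$. Then $Y=\sum_{j=1}^nc_je^{\kappa\zeta_j(x-L)}$, where the $\zeta_j$ are the $n$-th roots of $i$ or of $-i$, according to the sign of $\tau$. Exactly $m$ of them, say $\zeta_1,\dots,\zeta_m$, have negative real part, and these satisfy $\operatorname{Re}\zeta_j\le-\frac12$.

Assume $\kappa\ge1/(L-l_2)$. Rescale $(l_2,l_2+1/\kappa)$ to $(0,1)$ and use the linear independence of the functions $e^{\zeta_jx}$. This gives $|c_je^{\kappa\zeta_j(l_2-L)}|\le C\kappa^{1/2}\|Y\|_{L^2}$ for all $j$. Consequently, for $j\le m$,
\begin{equation}\label{decay}
|c_je^{\kappa\zeta_j(x-L)}|\le C\kappa^{1/2}e^{-\kappa(x-l_2)/2}\|Y\|_{L^2},\qquad l_2\le x\le L .
\end{equation}
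The boundary conditions read $\sum_jc_j\zeta_j^k=0$ for $0\le k\le m$. This is a Vandermonde system for $c_{m+1},\dots,c_n$, so these coefficients are bounded by $C\max_{j\le m}|c_j|$. Moreover $|e^{\kappa\zeta_j(x-L)}|\le1$ for $j>m$ and $x\le L$. Hence \eqref{decay} at $x=L$ for $j\le m$ implies \eqref{decay} for every $j$.

It follows that $\|Y\|_{H^n(l_3,L)}\le C\|Y\|_{L^2}$, with $C$ independent of $\tau$. For $\kappa<1/(L-l_2)$ the same bound follows directly from the differential equation. Plancherel's theorem proves the claim.

\textbf{Step 3: Passing to the line.} Take $\chi\in C_c^\infty(0,L)$ equal to $1$ near $[l_1,l_3]$. On $(0,T)\times\R$,
\[
P(\chi w)=\frac tTf+[A_0,\chi]w=g+g_1,
\]
where $g_1$ is the part of $[A_0,\chi]w$ supported in $(l_3,L)$. The commutator has order $2m$. So $g_1\in L^2H^1(\R)$ by Step 2, while $g\in L^2H^{-s}(\R)$ vanishes for $x>l_2$. By Duhamel's formula, $\chi w(T)-\int_0^TS(T-t)g(t)dt\in H^1(\R)$.
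\end{proof}

From now on we write $\ell=l_2-l_1$.

\begin{proof}[Proof of Theorem \ref{thmA}]
By Propositions \ref{line} and \ref{reduce},
\[
u(T,l_2-y)=p(y)+q(y),\qquad -r<y<\ell,
\]
where $p\in H^{1/2}(-r,\ell)$, $q=0$ for $y<0$, and $\int_0^\ell q^2y^{-1}dy<\infty$. In particular $u(T)\in H^{1/2}(l_2,l_2+r)$.

Let $Mp(y)=y^{-1}\int_0^yp$. By the Cauchy--Schwarz inequality, for either sign and whenever $\pm y\in(-r,\ell)$, $y>0$,
\begin{equation}\label{gag}
\frac{|p(\pm y)-Mp(y)|^2}{y}\le\frac1{y^2}\int_0^y|p(\pm y)-p(y')|^2dy'\le4\int_0^y\frac{|p(\pm y)-p(y')|^2}{|\pm y-y'|^2}\,dy'.
\end{equation}
The integral in $y$ of the right side is at most $C\|p\|_{H^{1/2}}^2$. Similarly,
\[
\int_0^\ell|Mq|^2\frac{dy}y\le\int_0^\ell\frac1{y^2}\int_0^yq(y')^2dy'dy\le\int_0^\ell q^2\frac{dy}y .
\]
Thus $p(y)-Mp(y)$, $p(-y)-Mp(y)$, $q(y)$ and $Mq(y)$ are all square integrable against $dy/y$ near $0$. This proves $N(u(T))<\infty$ and \eqref{match}.
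\end{proof}

For later use, observe that \eqref{gag} also gives
\begin{equation}\label{NH}
N(g)\le C\|g\|_{H^{1/2}(0,L)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmD}(ii)]
Put $\sigma=s-m$, so that $0\le\beta<1-2\sigma$. Choose $\alpha$ with $\sigma<\alpha<(1-\beta)/2$. Then $u_1=(l_2-x)^{-\alpha}1_{(0,l_2)}$ belongs to $L^2_\beta$.

Move the origin to $l_2$. Since $\alpha>0$, there is $\varphi\in C_c^\infty(-1,0)$ with $\int\varphi=0$ and $\int|x|^{-\alpha}\varphi=1$. For small $\lambda>0$ let $\varphi_\lambda(x)=\lambda^{-1}\varphi(x/\lambda)$. Then
\[
(u_1,\varphi_\lambda)=\lambda^{-\alpha},\qquad\|\varphi_\lambda\|_{H^\theta(\R)}\le C\lambda^{-\frac12-\theta}\quad(|\theta|\le\tfrac12),
\]
where the case $\theta=-\frac12$ uses $\int\varphi=0$. So it suffices to prove that every $s$-trajectory satisfies
\begin{equation}\label{rate}
(u(T),\varphi_\lambda)=O(\lambda^{-\sigma})\quad\text{as }\lambda\to0 .
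\end{equation}

Let $g$ be given by Proposition \ref{reduce}, and let $W=\int_0^TS(T-t)g(t)dt$. The $H^{1/2}$ function $u(T)-W$ contributes $O(1)$ to \eqref{rate}. Proposition \ref{line}, applied to $(1-\partial_x)^{-\sigma}g$, gives $(1-\partial_x)^{-\sigma}W=p+q$. The Schwartz function
\[
\psi_\lambda=(1+\partial_x)^\sigma\varphi_\lambda=(1+\partial_x)^{\sigma-1}(\varphi_\lambda+\varphi_\lambda')
\]
vanishes for $x<-\lambda$. Also $\|q\|_{L^2(-\lambda,0)}\le C\lambda^{1/2}$. Therefore
\[
|\langle W,\varphi_\lambda\rangle|=|\langle p+q,\psi_\lambda\rangle|
\le C\|\varphi_\lambda\|_{H^{\sigma-1/2}}+C\lambda^{1/2}\|\varphi_\lambda\|_{H^\sigma}\le C\lambda^{-\sigma},
\]
which proves \eqref{rate}.
\end{proof}

\section{Exact controllability inside the control region}\label{sec4}

In the two constructions of this section we move the origin to $l_2$, so that $\omega=(-\ell,0)$. We use the scales $\lambda_k=2^{-k}\ell$, $k\ge0$.

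\subsection{Exact controllability: Weighted targets}
We cut the target into Whitney pieces and create the piece at distance $\lambda_k$ from the edge during a time of order $\lambda_k^n$. The decomposition is applied to a primitive of the target. This gives each piece of the control the vanishing moments needed for a good bound in a negative Sobolev norm.

\begin{proposition}\label{lift}
Let $0\le\sigma\le\frac12$ and $\beta=1-2\sigma$. Let $q\in L^2_\beta$ vanish outside $(l_1',l_2)$. There is $z\in X$, supported in $[0,T]\times[l_1,l_2]$, such that
\[
z(0)=0,\qquad z(T)=q,\qquad Pz\in\cU_{m+\sigma}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Decomposition.} Let $Q\in H^{m+1}_{loc}(\R)$ satisfy $Q^{(m+1)}=q$ and $Q=0$ on $[0,\infty)$. Set
\[
b_k^2=\sum_{j=0}^{m+1}\lambda_k^{-2(m+1-j)}\int_{-2\lambda_k}^{-\lambda_k/2}|Q^{(j)}|^2dx .
\]
Hardy's inequality states that $\int_{-\infty}^0F^2|x|^{-\nu-2}dx\le C\int_{-\infty}^0|F'|^2|x|^{-\nu}dx$ if $\nu\ge0$ and $F(0)=0$. Applying it with $\nu=\beta,\beta+2,\dots,\beta+2m$, we get
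\begin{equation}\label{bk}
\sum_{k\ge0}\lambda_k^{-\beta}b_k^2\le C\int_{-\infty}^0q^2|x|^{-\beta}dx<\infty .
\end{equation}
Take $\psi\in C_c^\infty(-2,-\frac12)$ with $\sum_{k\ge0}\psi(x/\lambda_k)=1$ on $[-\ell,0)$, and put
\[
\Phi_k(x)=\lambda_k^{-m-\frac12}\psi(x)Q(\lambda_kx).
\]
Then $\|\Phi_k\|_{H^{m+1}(\R)}\le Cb_k$.

\textbf{Step 2: One scale.} Take $\tilde\psi\in C_c^\infty(-4,-\frac14)$ equal to $1$ on $[-2,-\frac12]$, and $\theta\in C_c^\infty(\R)$ with $\theta(0)=1$. Define
\[
E_k(t,x)=\theta(t)\,\tilde\psi(x)\,(S(t)\Phi_k)(x).
\]
We use the sharp smoothing identity of \cite{KPV},
\[
\int_\R|\partial_x^mS(t)\phi(x)|^2dt=\frac1n\|\phi\|_{L^2(\R)}^2,\qquad x\in\R,
\]
which follows from the substitution $\tau=\xi^n$ and Plancherel's theorem. We also have $PE_k=(\theta'\tilde\psi+\theta[A_0,\tilde\psi])S(t)\Phi_k$, where the commutator has order $2m$. Hence, with norms over $t\in\R$,
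\[
\|E_k\|_{L^\infty H^{m+1}}+\|E_k\|_{L^2H^{2m+1}}+\|PE_k\|_{L^2H^1}\le Cb_k .
\]
Now rescale:
\[
Z_k(t,x)=\lambda_k^{m+\frac12}E_k\Big(\frac{t-T}{\lambda_k^n},\frac x{\lambda_k}\Big),\qquad z_k=\partial_x^{m+1}Z_k,\qquad G_k=PZ_k .
\]
These functions are supported in $x\in J_k=(-4\lambda_k,-\lambda_k/4)$, and $Z_k(T,x)=\psi(x/\lambda_k)Q(x)$. For $0\le j\le m$, a change of variables gives
\begin{equation}\label{scale}
\|z_k\|_{L^\infty L^2}\le Cb_k,\qquad\|\partial_x^jz_k\|_{L^2L^2}\le C\lambda_k^{\frac n2-j}b_k,\qquad\|\partial_xG_k\|_{L^2L^2}\le C\lambda_k^{-\frac12}b_k .
\end{equation}

\textbf{Step 3: Summation.} The intervals $J_k$ have bounded overlap. By \eqref{bk} and \eqref{scale}, the series $z^*=\sum_kz_k$ converges in $C([0,T];L^2(\R))\cap L^2H^m(\R)$. Its sum vanishes for $x>0$, and $z^*(T)=q$ on $(-\ell,0)$.

For any functions $F_k\in H_0^1(J_k)$ and $0\le\sigma\le1$ we have
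\[
\Big\|\sum_kF_k\Big\|^2_{H^{1-\sigma}(\R)}\le C\sum_k\lambda_k^{2\sigma}\|F_k'\|^2_{L^2}.
\]
Indeed, for $\sigma=0$ and $\sigma=1$ this follows from bounded overlap and Poincar\'e's inequality. The other cases follow by interpolation of weighted $\ell^2$ spaces. Since $2\sigma-1=-\beta$, estimates \eqref{bk} and \eqref{scale} show that $\sum_kG_k$ converges in $L^2H^{1-\sigma}(\R)$. Thus, in the sense of distributions on $(0,T)\times\R$,
\[
Pz^*=\partial_x^{m+1}\sum_kG_k\in L^2H^{-m-\sigma}(\R).
\]

Return to the original coordinates. Take a smooth $\chi$ with $\chi=0$ for $x\le l_1$ and $\chi=1$ for $x\ge l_1'$. Then $z=(t/T)\chi z^*$ has the required properties, because $[A_0,\chi]z^*\in L^2H^{-m}$.
\end{proof}

\subsection{Exact controllability: General targets}
It remains to reach a target with $N(u_1)<\infty$ up to an error in $L^2_1$. In view of \eqref{match}, this will in general require changing the state to the right of the edge.

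Let $\zeta=-1$ if $m=1$, and $\zeta=e^{4\pi i/5}$ if $m=2$. Then $\operatorname{Re}\zeta<0$ and $(1+A_0)e^{\zeta x}=0$. Take a smooth $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$. Define
\[
\Psi_0=\vartheta\operatorname{Re}(\zeta^{-m}e^{\zeta x}),\qquad\Psi=\Psi_0^{(m)},\qquad h=(1+A_0)\Psi_0 .
\]
Thus $\Psi\in\mathcal S(\R)$, $\Psi(0)=1$ and $\Psi=0$ on $(-\infty,-1]$. The function $h$ is smooth and supported in $[-1,-\frac12]$.

For $g\in L^2(0,L)$ let $g_k$ be its mean over $(l_2-\lambda_k,l_2)$. For an integer $K\ge1$ define the sequence $\Lambda_Kg=(a_k)_{k\ge K}$ by
\[
a_K=g_K,\qquad a_k=g_k-g_{k-1}\quad(k>K).
\]
We write $|a|=(\sum_{k\ge K}a_k^2)^{1/2}$.

\begin{lemma}\label{means}
Let $N(g)<\infty$ and $a=\Lambda_Kg$. Then, with $C$ independent of $K$,
\[
|a|\le C\sqrt K\big(\|g\|_{L^2}+N(g)\big),\qquad g-\sum_{k\ge K}a_k\Psi\Big(\frac{\cdot-l_2}{\lambda_k}\Big)\in L^2_1 .
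\]
\end{lemma}

\begin{proof}
With the origin at $l_2$, let $H(y)=y^{-1}\int_{-y}^0g$. Then $g_k=H(\lambda_k)$ and $yH'(y)=g(-y)-H(y)$. Hence
\[
N(g)^2=\sum_{k\ge0}\nu_k^2,\qquad\text{where }\ \nu_k^2=\int_{\lambda_{k+1}}^{\lambda_k}y|H'|^2dy .
\]
By the Cauchy--Schwarz inequality, the oscillation of $H$ on $[\lambda_{k+1},\lambda_k]$ is at most $\nu_k$. So $|a_k|\le\nu_{k-1}$ for $k>K$, and $|a_K|\le|g_0|+\sqrt KN(g)$. This is the first assertion.

Let $j\ge K$ and $y\in[\lambda_{j+1},\lambda_j]$. Then $\Psi(-y/\lambda_k)=0$ for $k>j$, and $|\Psi(-y/\lambda_k)-1|\le C2^{k-j}$ for $k\le j$. Since $\sum_{k=K}^ja_k=g_j$,
\[
\Big|\sum_{k\ge K}a_k\Psi(-y/\lambda_k)-H(y)\Big|\le\nu_j+C\sum_{k=K}^j2^{k-j}|a_k| .
\]
The right side is square summable in $j$. So the left side belongs to $L^2(dy/y)$ near $0$. The same is true of $g(-y)-H(y)$, because $N(g)<\infty$. The second assertion follows.
\end{proof}

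The loss $\sqrt K$ in this lemma is harmless. The waves that we use have size $2^{-K/2}|a|$ in the energy space, so their nonlinear interactions are much smaller. This is why no smallness assumption is needed below.

\begin{proposition}\label{germ}
Let $u_0,u_1\in L^2(0,L)$ with $N(u_1)<\infty$. There is a trajectory $\tilde u$ with $\tilde u(0)=u_0$ and $u_1-\tilde u(T)\in L^2_1$.
\end{proposition}

\begin{proof}
Let $\bar u$ be the free trajectory of $u_0$. We work on an interval $I=[t_0,T]$, and denote by $X_I$ and $\cG_I$ the corresponding spaces. Let $\cK g$ be the solution of $v_t+Av=g$, $v(t_0)=0$. By \eqref{lin1} and \eqref{bil1} we can fix $t_0<T$ such that
\begin{equation}\label{quarter}
\|\cK(\bar uw)_x\|_{X_I}\le\tfrac14\|w\|_{X_I}\qquad\forall w\in X_I .
\end{equation}
The constants below may depend on $u_0$, $u_1$ and $t_0$, but not on $K$. Put $\varepsilon_K=2^{-K/2}$.

\textbf{Step 1: A family of controls.} With the origin at $l_2$, set
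\[
e_k=e^{(t-T)/\lambda_k^n}\,\Psi(x/\lambda_k),\qquad h_k=\lambda_k^{-m-1}e^{(t-T)/\lambda_k^n}\,h(x/\lambda_k).
\]
Then $Pe_k=\partial_x^mh_k$. The function $h_k$ is supported in $-\lambda_k\le x\le-\lambda_{k+1}$, so the $h_k$ are orthogonal. By scaling,
\[
\|h_k\|_{L^2(I\times\R)}\le C,\qquad\|e_k\|_{L^\infty(I;L^2)}+\|e_k\|_{L^2(I;H^m)}\le C\lambda_k^{1/2}.
\]
Return to the original coordinates. Let $\eta(t)=(t-t_0)/(T-t_0)$. Let $\chi$ be smooth, equal to $1$ near $(-\infty,l_2]$ and to $0$ near $[L,\infty)$. For a square summable sequence $a=(a_k)_{k\ge K}$ define
\[
z_a=\eta\chi\sum_{k\ge K}a_ke_k .
\]
This function vanishes near both endpoints and at $t=t_0$. We have $Pz_a=f_a+R_a$, where
\[
f_a=\eta\,\partial_x^m\sum_{k\ge K}a_kh_k,\qquad R_a=\big(\eta'\chi+\eta[A_0,\chi]\big)\sum_{k\ge K}a_ke_k .
\]
By orthogonality, $f_a$, extended by zero for $t<t_0$, belongs to $\cU_m$. On the support of $\chi'$, each space derivative of $e_k$ is $O(\lambda_k)$, because $\Psi\in\mathcal S(\R)$. Hence
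\begin{equation}\label{za}
\|z_a\|_{X_I}+\|R_a\|_{L^2(I;L^2)}\le C\varepsilon_K|a| .
\end{equation}

\textbf{Step 2: The nonlinear correction.} The function $\bar u+z_a+v$ solves the equation in \eqref{sys} on $I$, with control $f_a$, if $v=\cK G(a,v)$, where
\[
G(a,v)=-R_a-A_1z_a-(\bar uw)_x-ww_x,\qquad w=z_a+v .
\]
Note that $K\varepsilon_K\to0$. By \eqref{lin1}, \eqref{bil2}, \eqref{quarter} and \eqref{za}, there is $\rho>0$ such that, for all large $K$,
\[
\|\cK G(a,v)-\cK G(a',v')\|_{X_I}\le\tfrac12\|v-v'\|_{X_I}+C\varepsilon_K|a-a'|
\]
whenever $|a|,|a'|\le K$ and $\|v\|_{X_I},\|v'\|_{X_I}\le\rho$. Also $G(0,0)=0$. So for large $K$ and $|a|\le K$, the map $v\mapsto\cK G(a,v)$ is a contraction of the ball of radius $\rho$. Its fixed point $v_a$ satisfies $v_0=0$ and
\[
\|v_a-v_{a'}\|_{X_I}\le C\varepsilon_K|a-a'| .
\]
By \eqref{bil2} and \eqref{za}, the norm of $G(a,v_a)-G(a',v_{a'})$ in $\cG_I$ obeys a bound of the same form. Then \eqref{lin2} yields
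\begin{equation}\label{vT}
\|v_a(T)-v_{a'}(T)\|_{H^{1/2}(0,L)}\le C\varepsilon_K|a-a'| .
\end{equation}

\textbf{Step 3: Choice of the coefficients.} Define, for $|a|\le K$,
\[
\Theta(a)=\Lambda_K\big(u_1-\bar u(T)-v_a(T)\big).
\]
Theorem \ref{thmA} gives $N(\bar u(T))<\infty$. By Lemma \ref{means}, \eqref{NH} and \eqref{vT},
\[
|\Theta(0)|\le C\sqrt K,\qquad|\Theta(a)-\Theta(a')|\le C\sqrt K\,\varepsilon_K|a-a'| .
\]
For large $K$, $\Theta$ is therefore a contraction of the ball $|a|\le K$. Let $a$ be its fixed point. Define $\tilde u=\bar u$ on $[0,t_0]$ and $\tilde u=\bar u+z_a+v_a$ on $I$. This is a trajectory starting from $u_0$. With $g=u_1-\bar u(T)-v_a(T)$ we have $a=\Lambda_Kg$ and
\[
u_1-\tilde u(T)=g-\sum_{k\ge K}a_k\Psi\Big(\frac{\cdot-l_2}{\lambda_k}\Big)\quad\text{on }(0,l_2).
\]
Lemma \ref{means} shows that this function belongs to $L^2_1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmB} and \ref{thmD}(iii)]
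The condition $N(u_1)<\infty$ is necessary by Theorem \ref{thmA}. Assume that it holds, and take $\tilde u$ from Proposition \ref{germ}. Apply Proposition \ref{lift} with $\sigma=0$ to
\[
q=(u_1-\tilde u(T))1_{(l_1',l_2)} .
\]
By Lemma \ref{glue}(ii), $u=\tilde u+z$ is the desired trajectory. For Theorem \ref{thmD}(iii), argue in the same way with $\sigma=\frac12$, taking for $\tilde u$ the free trajectory of $u_0$.
\end{proof}

\section{Regional controllability up to the edge}\label{sec5}

We need to control the state on $(0,l_1')$. This is contained in result (c) of the Introduction. For completeness we give a short direct proof, by the compactness-uniqueness method used in \cite{R97,CPR,CG}.

\begin{proposition}\label{left}
There is $\delta>0$ such that, whenever \eqref{small} holds, some trajectory $u^\sharp$ satisfies $u^\sharp(0)=u_0$ and $u^\sharp(T)=u_1$ on $(0,l_1')$.
\end{proposition}

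\begin{proof}
Let $\cK g$ now be the solution of $u_t+Au=g$, $u(0)=0$. Given $\varphi\in L^2(0,l_1')$, extend it by zero, and let $v\in X$ be its evolution under the adjoint semigroup. Thus $v_t=Av$, with the boundary conditions of $D^*$. By Duhamel's formula and density,
\[
((\cK f)(T),\varphi)=\int_0^T\langle f(t),v(T-t)\rangle\,dt,\qquad f\in\cU_m .
\]
The space $\cU_m$ is the dual of $L^2(0,T;H^m(\omega))$. So the map $f\mapsto(\cK f)(T)|_{(0,l_1')}$ has a bounded right inverse $\mathcal R:L^2(0,l_1')\to\cU_m$ as soon as
\begin{equation}\label{obs}
\|\varphi\|_{L^2}\le C\|v\|_{L^2(0,T;H^m(\omega))}.
\end{equation}

Let $\mu$ be smooth, equal to $1$ on $[0,l_1']$ and to $0$ near $[l_2,L]$. Elements of $D^*$ vanish at $x=0$ together with their first $m$ derivatives. Hence integration by parts in $\int\mu vAv\,dx$ produces no boundary term, and
\[
\Big|\frac d{dt}\int_0^L\mu v^2dx\Big|\le C\|v(t)\|^2_{H^m(\omega)}
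\]
for data in $D^*$. Integrating twice in time and using density, we get
\[
\|\varphi\|_{L^2}^2\le\frac1T\|v\|^2_{L^2L^2}+C\|v\|^2_{L^2(0,T;H^m(\omega))}.
\]
Suppose that \eqref{obs} fails along a sequence with $\|\varphi_k\|_{L^2}=1$. The map $\varphi\mapsto v\in L^2L^2$ is compact by the Aubin--Lions lemma. So the last inequality, applied to differences, shows that a subsequence converges in $L^2$. Its limit $\varphi$ has norm $1$, and the corresponding $v$ vanishes on $(0,T)\times\omega$. The only characteristic lines of $\partial_t-A$ are $t=\text{const}$. By Holmgren's theorem \cite[Theorem 8.6.8]{Hor}, $v=0$ on $(0,T)\times(0,L)$. Hence $\varphi=0$, a contradiction. This proves \eqref{obs}.

Let $u_L$ be the solution of $u_t+Au=0$, $u(0)=u_0$. Consider the map
\[
u\mapsto u_L+\cK\big(f(u)-uu_x\big),\qquad f(u)=\mathcal R\Big[\big(u_1-u_L(T)+\cK(uu_x)(T)\big)\big|_{(0,l_1')}\Big].
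\]
By \eqref{lin1} and \eqref{bil1}, on the ball of radius $\rho$ in $X$ it is bounded by $C(\delta+\rho^2)$ and has Lipschitz constant at most $C\rho$. Choosing $\rho$ and then $\delta$ small, we obtain a fixed point, which is the required $u^\sharp$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmC} and \ref{thmD}(i)]
The necessity in Theorem \ref{thmC}(i) follows from $N(u(T))<\infty$. The necessity in Theorem \ref{thmC}(ii) follows from \eqref{match}, since in that case $u(T,l_2+y)=0$.

For the sufficiency, choose $\delta$ so small that both Proposition \ref{left} and the null controllability result (a) apply. Let $u^\sharp$ and $\mu$ be as in Proposition \ref{left} and its proof. We choose a second trajectory $\tilde u$ with $\tilde u(0)=u_0$, and a number $\sigma$, as follows.
\begin{itemize}
\item For Theorem \ref{thmC}(i), $\tilde u$ is given by Proposition \ref{germ}, and $\sigma=0$.
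\item For Theorem \ref{thmD}(i), $\tilde u$ is given by (a), so that $\tilde u(T)=0$, and $\sigma=s-m$. Theorem \ref{thmC}(ii) is the case $s=m$, $\beta=1$.
\end{itemize}
In each case $u_1-\tilde u(T)\in L^2_{1-2\sigma}$.

By Lemma \ref{glue}(i), $w=\mu u^\sharp+(1-\mu)\tilde u$ is a trajectory starting from $u_0$. Its final state equals $u_1$ on $(0,l_1')$ and $\tilde u(T)$ near $[l_2,L]$. Hence
\[
q=(u_1-w(T))1_{(0,l_2)}
\]
vanishes outside $(l_1',l_2)$ and belongs to $L^2_{1-2\sigma}$. Let $z$ be given by Proposition \ref{lift}. By Lemma \ref{glue}(ii), $u=w+z$ is an $(m+\sigma)$-trajectory. It satisfies $u(0)=u_0$, $u(T)=u_1$ on $(0,l_2)$, and $u(T)=\tilde u(T)$ on $(l_2,L)$.
\end{proof}

\section{Further comments and open issues}\label{sec6}

The conditions found above are easy to test on examples.

\begin{itemize}
\item[i.] Every target that is H\"older continuous near $l_2$ satisfies $N(u_1)<\infty$. In particular, a small constant $c\neq0$ can be reached from rest on the whole of $(0,l_2)$. By Theorem \ref{thmC}(ii), the state cannot vanish on $(l_2,L)$ at the same time. So result (c) is false with $l_1'=l_2$, even for constant targets.

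\item[ii.] Suppose that $u_1(l_2-y)=(yH(y))'$ for small $y>0$, with $yH(y)\to0$ as $y\to0$. Then $N(u_1)<\infty$ exactly when $y|H'|^2$ is integrable near $0$. For $H=|\log y|^\alpha$, $\alpha>0$, the target is unbounded, and it is attainable on $(l_1',l_2)$ if and only if $\alpha<\frac12$. For $H=|\log y|^{-1/2}\sin(\log y)$ we have
\[
yH'=|\log y|^{-1/2}\cos(\log y)+O(|\log y|^{-3/2}),
\]
and the integral diverges. This target is continuous up to $l_2$ and vanishes there, but no nonzero multiple of it is attainable with a control in $\cU_m$.

\item[iii.] Let $u$ be any trajectory, of any size, and let $q\in L^2(0,L)$ vanish outside $(l_1',l_2)$. Then $u(T)+q$ is the final state of a trajectory starting from $u(0)$ if and only if $q\in L^2_1$. Sufficiency follows from Proposition \ref{lift} and Lemma \ref{glue}(ii). Necessity follows by applying \eqref{match} to both final states.
\end{itemize}

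Theorem \ref{thmD} gives the best power weight for rough controls, but for intermediate $s$ it does not describe all attainable targets.

\vspace{0.2cm}
\noindent\textbf{Problem 1}: For $m<s<m+\frac12$, which condition replaces $N(u_1)<\infty$ in Theorem \ref{thmB}?
\vspace{0.2cm}

Our proofs also rely on the square integrability of the control in time, both in the duality argument and in the summation over scales.

\vspace{0.2cm}
\noindent\textbf{Problem 2}: Which targets are attainable up to $l_2$ with controls in $L^p(0,T;H^{-s})$, $p\ne2$?

\end{document}
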